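# A Short Proof of the LLBoost Improvement Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An over-parameterized linear model fits its training data in many ways, and a randomly chosen fit can generalize better than the one of minimum norm. The main theorem behind LLBoost, a method of Radhakrishnan, Prasad and Uhler, gives explicit bounds on the probability that this happens. The original proof expands a trigonometric integral by repeated integration by parts and estimates the resulting ratios of Gamma functions.

In this note, we obtain the same bounds, with the same constants, from the inequalities $1+x\le e^x$ and $\sin\phi\ge 2\phi/\pi$. The proof is self-contained and covers every dimension and radius for which the bounds are defined. We also identify the limiting probability. It shows that the numerical example in the original statement contains an arithmetic slip and is false as printed, and we prove the corrected example.

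## 1 INTRODUCTION

Re-training a large network is expensive, so it is natural to look for improvements that leave its fit to the training data intact. LLBoost (1) searches among random perturbations of the last layer that are orthogonal to the training features. Its justification is Theorem 3 of (1). That theorem says that, in over-parameterized linear regression, initializing on a sphere of suitable radius beats the minimum norm solution with constant probability.

The idea of our proof is as follows. The probability in question is the measure $p$ of a cap $\{u_1\ge\kappa\}$ on the unit sphere of $\mathbb{R}^d$. The density of the coordinate $u_1$ never exceeds $\sqrt{d/(2\pi)}$, and so

$$p\ \ge\ \frac12-\kappa\sqrt{\frac{d}{2\pi}}.$$

The lower bound in (1) looks more delicate, since it involves $\cos^{-1}\kappa$ and $\kappa\sqrt{1-\kappa^2}$. However, for $d\ge5$ it follows on *multiplying this linear inequality by $\sqrt{1-\kappa^2}$*. In the only remaining dimension, $d=4$, the value of $p$ is the relative area of a segment of a disk.

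This note contributes the following:

1. We prove the general bounds of Theorem 3 of (1) without Gamma functions, recursions, sums, or a parity assumption on $d$.
2. We compute the limit as $d\to\infty$ and use it to correct the example in that theorem.
3. We prove a quantitative form of the extension to arbitrary interpolating solutions, which (1) asserts in a remark.

## 2 RELATED WORK

The closest work is (1), whose Appendix L is the only earlier proof of the theorem that we know. It starts from the Gamma function formula for the area of a cap and unrolls the reduction formula for $\int\sin^{d-2}\theta\,d\theta$ into $d/2$ terms. It then applies Gautschi's inequality to the coefficients and prefactors, and compares $\sum i^{-1/2}$ with an integral. The calculation is written for even $d$ and unit radius. We keep the reduction to a cap, which is due to (1), and replace everything after it. The symmetry argument that we use for the expected error is that of Belkin, Hsu and Xu (2).

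Bounds on a coordinate of a random unit vector are standard in numerical analysis. The linear bound above is classical, and an estimate of this form underlies Dixon's randomized eigenvalue estimates (3). We prove it in full, using the textbook comparison between the Wallis and Gaussian integrals. Sankar, Spielman and Teng (4, Lemma B.1) bound the cap from below by a Gaussian tail when $\kappa\le1/\sqrt d$, which is only part of the range needed here. The Gaussian limit of a spherical coordinate is also classical; see Diaconis and Freedman (5).

We claim none of these ingredients as new. The simplification comes from observing that the linear bound implies the trigonometric one.

## 3 PRELIMINARIES AND METHOD

We work in the setting of (1), with weights written as row vectors.

**Noiseless Regression.** Fix $n<d$ and a nonzero $w^*\in\mathbb{R}^{1\times d}$. The columns of $X\in\mathbb{R}^{d\times n}$ and the test point $x$ are independent $\mathcal N(\mathbf 0,I)$ vectors, and the training labels are $y=w^*X$. Let $X^\dagger$ be the pseudo-inverse of $X$, so that $P=I-XX^\dagger$ is the orthogonal projection onto the orthogonal complement of the columns of $X$. The minimum norm solution and the solution with initialization $w^{(0)}$ are

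$$\widehat w=yX^\dagger,\qquad \widehat w_r=w^{(0)}P+yX^\dagger .$$

The gain in expected generalization error is

$$Z_{w^{(0)}}=\mathbb{E}_{x,X}\big[(w^*x-\widehat wx)^2\big]-\mathbb{E}_{x,X}\big[(w^*x-\widehat w_rx)^2\big].$$

**Sampling Method.** Let $w^{(0)}=\gamma u$, where $\gamma>0$ and $u$ is uniform on the unit sphere of $\mathbb{R}^d$, independently of the data. For a margin $\epsilon\ge0$, define

$$p=\mathbb{P}_{w^{(0)}}\Big(Z_{w^{(0)}}\ge\epsilon\Big(1-\frac nd\Big)\Big),\qquad \kappa=\frac{\gamma+\epsilon/\gamma}{2\|w^*\|}.$$

We write $\Phi$ for the standard normal distribution function.

## 4 THEORETICAL RESULTS

The first proposition, proved in Appendix A, turns the regression problem into a question about one coordinate of $u$.

**Proposition 1.** *We have $p=\mathbb{P}(u_1\ge\kappa)$.*

The second, proved in Appendix B, is the linear bound.

**Proposition 2.** *If $d\ge3$ and $0\le\kappa\le1$, then*

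$$\frac12-\kappa\sqrt{\frac d{2\pi}}\ \le\ \mathbb{P}(u_1\ge\kappa)\ \le\ \frac12 .$$

Together they give the main theorem. Equation (1) below is exactly the general inequality in Theorem 3 of (1). The conditions $d\ge4$ and $\kappa\le1$ are implicit there, since the lower bound is otherwise undefined.

**Theorem 1.** *Let $d\ge4$ and $\kappa\le1$, and set*

$$C_d=\frac{\sqrt{d(d-1)}\,\big(\sqrt{2(d-4)}+1\big)}{2\sqrt\pi\,(d-2)} .$$

*Then*

$$\frac1\pi\cos^{-1}(\kappa)-C_d\,\kappa\sqrt{1-\kappa^2}\ \le\ p\ \le\ \frac12 . \tag{1}$$

*If $\kappa=\tau/\sqrt d$ for a fixed $\tau>0$, then*

$$\frac12-\frac{\tau}{\sqrt{2\pi}}\ \le\ \lim_{d\to\infty}p\ =\ 1-\Phi(\tau)\ \le\ \frac12 . \tag{2}$$

*In particular, for $\kappa=\frac1{2\sqrt d}$ the limit lies between $\frac12-\frac1{2\sqrt{2\pi}}$ and $\frac12$.*

The proof, in Appendix C, carries out the multiplication described in Section 1 and checks that $C_d$ is large enough.

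**Remarks.** The example in (1) takes $\|w^*\|=1$, $\gamma=1/\sqrt d$ and $\epsilon=1/d$, and states that $\kappa=1/(2\sqrt d)$. These parameters actually give $\kappa=1/\sqrt d$. By Equation (2), the limit is then

$$1-\Phi(1)\approx0.159\ <\ 0.301\approx\frac12-\frac1{2\sqrt{2\pi}},$$

so the example is false with the printed parameters. For the printed value of $\kappa$, the conclusion is true and is the last assertion of Theorem 1. With $\|w^*\|=1$, that value arises from either of the choices

$$(\gamma,\epsilon)=\Big(\frac1{\sqrt d},\,0\Big)\qquad\text{or}\qquad(\gamma,\epsilon)=\Big(\frac1{2\sqrt d},\,\frac1{4d}\Big).$$

The limit is then $1-\Phi(1/2)\approx0.3085$, which explains the value $.31$ reported in (1). The asymptotic bound derived at the end of Appendix L of (1), for $\gamma=1$ and $\|w^*\|=\sqrt d/c$, is the case $\tau=c(1+\epsilon)/2$ of Equation (2).

Proposition 2 also applies to a fixed training set and any solution that interpolates it. In this setting the test error of $w$ is $\mathbb{E}_x[(w^*x-wx)^2]=\|w-w^*\|^2$.

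**Corollary 1.** *Let $d\ge3$. Fix any $X$ and any $w\ne w^*$ with $wX=y$, and put $\gamma=\|w-w^*\|/(2\sqrt d)$. Then $w'=w+\gamma uP$ satisfies $w'X=y$, and with probability at least $0.3$,*

$$\|w'-w^*\|^2\le\Big(1-\frac1{4d}\Big)\|w-w^*\|^2 .$$

*Among $T$ independent samples, at least one achieves this reduction with probability at least $1-0.7^T$.*

Appendix D contains the proof.

## 5 DISCUSSION

We showed that the LLBoost bound needs only an estimate of the peak of one density and the concavity of the sine. For $d\ge5$, the proof also shows that the linear bound of Proposition 2 is at least as strong as the lower bound in Equation (1) whenever the latter is positive, so it can be used instead. Like the original theorem, these results say that good perturbations are sampled often when the radius is well chosen. They do not address how much validation data is needed to choose the radius or to recognize a good sample.

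## REFERENCES

(1) A. Radhakrishnan, N. Prasad and C. Uhler. LLBoost: Last layer perturbation to boost pre-trained neural networks. Preprint, 2021.

(2) M. Belkin, D. Hsu and J. Xu. Two models of double descent for weak features. *SIAM Journal on Mathematics of Data Science*, 2(4), 2020. arXiv:1903.07571.

(3) J. D. Dixon. Estimating extremal eigenvalues and condition numbers of matrices. *SIAM Journal on Numerical Analysis*, 20(4), 1983.

(4) A. Sankar, D. A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28(2), 2006. arXiv:cs/0310022.

(5) P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 23, 1987.

## APPENDIX

## A PROOF OF PROPOSITION 1

*Proof.* The law of $X$ is invariant under orthogonal transformations of $\mathbb{R}^d$. Hence $\mathbb{E}P$ commutes with every orthogonal matrix and is a multiple of $I$. Since $P$ has trace $d-n$ almost surely, $\mathbb{E}P=(1-\frac nd)I$.

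From $y=w^*X$ we get $\widehat w_r-w^*=(w^{(0)}-w^*)P$, so the expected error of $\widehat w_r$ is

$$\mathbb{E}_X\|(w^{(0)}-w^*)P\|^2=\Big(1-\frac nd\Big)\|w^{(0)}-w^*\|^2 .$$

Subtracting this from its value at $w^{(0)}=\mathbf 0$ gives

$$Z_{w^{(0)}}=\Big(1-\frac nd\Big)\big(2\gamma\langle u,w^*\rangle-\gamma^2\big).$$

The event defining $p$ is therefore $\langle u,w^*/\|w^*\|\rangle\ge\kappa$, and this inner product has the same law as $u_1$. $\square$

## B PROOF OF PROPOSITION 2

*Proof.* The slice of the unit sphere at height $t$ is a $(d-2)$-dimensional sphere of radius $\sqrt{1-t^2}$, and arc length along a meridian is $dt/\sqrt{1-t^2}$. Thus $u_1$ has density $(1-t^2)^{(d-3)/2}/A$ on $(-1,1)$, where $A$ is the normalizing constant. Substituting $t=s/\sqrt{1+s^2}$ and using $1+s^2\le e^{s^2}$, we obtain

$$A=\int_{-1}^1(1-t^2)^{(d-3)/2}\,dt=\int_{\mathbb{R}}(1+s^2)^{-d/2}\,ds\ \ge\ \int_{\mathbb{R}}e^{-s^2d/2}\,ds=\sqrt{\frac{2\pi}d}.$$

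As $d\ge3$, the density is at most $1/A\le\sqrt{d/(2\pi)}$. By symmetry, $\mathbb{P}(u_1\ge\kappa)=\frac12-\mathbb{P}(0\le u_1<\kappa)$, and both bounds follow. $\square$

## C PROOF OF THEOREM 1

*Proof.* Propositions 1 and 2 give $\frac12-\kappa\sqrt{d/(2\pi)}\le p\le\frac12$. Put $\phi=\cos^{-1}\kappa\in[0,\frac\pi2]$, so that $\sin\phi=\sqrt{1-\kappa^2}$. Concavity of the sine gives Jordan's inequality $\sin\phi\ge2\phi/\pi$. Therefore

$$p\ \ge\ p\sin\phi\ \ge\ \frac{\sin\phi}2-\sqrt{\frac d{2\pi}}\,\kappa\sin\phi\ \ge\ \frac\phi\pi-\sqrt{\frac d{2\pi}}\,\kappa\sqrt{1-\kappa^2}.$$

This proves Equation (1) for $d\ge5$, because then $(\sqrt{2d-8}+1)^2\ge2d-5$ and hence

$$\frac{2\pi}{d}\,C_d^2\ \ge\ \frac{(d-1)(2d-5)}{2(d-2)^2}=1+\frac{d-3}{2(d-2)^2}\ >\ 1 .$$

For $d=4$, the density of $u_1$ is $\frac2\pi\sqrt{1-t^2}$, so $p=\frac\phi\pi-\frac1\pi\kappa\sqrt{1-\kappa^2}$. Equation (1) holds because $C_4=\sqrt{3/(4\pi)}>1/\pi$.

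For the limit, write $u=g/\|g\|$ with $g\sim\mathcal N(\mathbf 0,I)$. By the law of large numbers, $\|g\|/\sqrt d\to1$ in probability. Thus, for $\kappa=\tau/\sqrt d$,

$$p=\mathbb{P}\big(g_1\ge\tau\|g\|/\sqrt d\,\big)\ \longrightarrow\ 1-\Phi(\tau).$$

The two bounds in Equation (2) are those of Proposition 2. $\square$

## D PROOF OF COROLLARY 1

*Proof.* Since $PX=0$, we have $w'X=y$. Put $v=w^*-w$. Then $vX=0$, so $vP=v$ and

$$\|w'-w^*\|^2=\|(\gamma u-v)P\|^2\le\|\gamma u-v\|^2=\|v\|^2\Big(1+\frac1{4d}-\frac{\langle u,v/\|v\|\rangle}{\sqrt d}\Big).$$

The right side is at most $(1-\frac1{4d})\|v\|^2$ when $\langle u,v/\|v\|\rangle\ge\frac1{2\sqrt d}$. By Proposition 2, this event has probability at least $\frac12-\frac1{2\sqrt{2\pi}}>0.3$. The statement about $T$ samples follows from independence. $\square$
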